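# Faithfulness and Universality of Randomized Signatures of Fixed Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized signature is the terminal state of an untrained neural differential equation driven by a path. It has been conjectured that, when the initial state is allowed to vary, a system of fixed width $N$ retains all the information in the path and its linear readouts are universal. Previous work recovers finitely many levels of the signature, using deeper vector fields. We prove that for the Sigmoid activation, at every width including $N=1$, the randomized signature almost surely determines every time-augmented path of bounded variation, and its linear readouts are universal on time series of every length. For Tanh we prove the first statement for Lipschitz paths. For arbitrarily small analytic perturbations of either activation we prove universality on all compact sets of time-augmented paths. We also show that, for every non-polynomial analytic activation, the iterated vector fields are almost surely independent up to an order $\Theta(N)$ and no further.

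## 1 Introduction

Randomized signatures replace the signature of a path by the state of an untrained neural differential equation (Cuchiero et al., 2021). They have been used in anomaly detection (Akyildirim et al., 2022), in learning rough dynamics (Compagnoni et al., 2022) and in generating time series (Biagini et al., 2024). One draws matrices $A_i\in\mathbb R^{N\times N}$ and biases $b_i\in\mathbb R^N$ once. Given a path $X=(X^0,\dots,X^d)$ on $[0,T]$, one solves

$$
dY_t=\sum_{i=0}^d \sigma(A_iY_t+b_i)\,dX^i_t,\qquad Y_0=y, \tag{1}
$$

and keeps $R_X(y):=Y_T$. Our subject is the following problem.

> *Fix the width $N$ and one draw of the weights. How much of the path $X$ is retained by the map $y\mapsto R_X(y)$?*

The signature determines a time-augmented path (one with $X^0_t=t$), and linear functions of the signature are universal. One may therefore hope for three properties.

- **(a) Faithfulness.** The map $R_X$ determines $X$.
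- **(b) Universality.** Linear combinations of coordinates of $R_X(y)$, over different $y$, approximate every continuous function of $X$.
- **(c) Recovery.** Such combinations approximate the coordinates of the signature.

Akyildirim et al. (2022, Section 2.2) proposed that (a) and (b) hold, and sketched a proof through (c). Glückstad, Muca Cirone and Teichmann (2025) treat this proposal as a conjecture. They point out that the sketch assumes the iterated vector fields of (1) to be linearly independent, and that this can be impossible when the order is large compared with $N$. They then recover the signature up to an order linear in $N$, after replacing the vector fields in (1) by networks of depth two. Other expressivity results let the width grow (Cuchiero et al., 2021; Muca Cirone et al., 2023; Biagini et al., 2024). To our knowledge, neither (a) nor (b) was known at any fixed width.

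The usual argument for random features finds, among many random weights, some that are close to a convenient choice. That is unavailable here, because all initial values share the same finitely many weights. We use complex initial values instead. For Sigmoid and Tanh they allow us to change every bias without changing the space of readouts. For Sigmoid we can then weaken the input channels while the time channel keeps its full strength. The branch points of the time flow separate inputs that arrive at different times, to all orders.

The results are as follows. Each holds almost surely and for every $N\ge1$.

| Activation | Result | Theorem |
|---|---|---|
| Any non-polynomial analytic | Iterated fields independent up to order $N$, dependent from order $83N$ | 4.1 |
| Small perturbations of Sigmoid or Tanh | (a) and (b) for all time-augmented paths | 4.2 |
| Sigmoid | (a) for all time-augmented paths | 5.1 |
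| Sigmoid | (b) for time series of every length | 5.2 |
| Sigmoid | (c) up to order $N$, for all paths | 5.3 |
| Tanh | (a) for time-augmented Lipschitz paths | 5.4 |

## 2 Notations and Assumptions

Fix $d,N\ge1$ and $T>0$. The activation acts coordinatewise. Sigmoid is the function $1/(1+e^{-u})$. We write $a_{ik}$ for the $k$-th row of $A_i$, $b_{ik}$ for the $k$-th entry of $b_i$, and $Ay+b$ for the vector of all $(d+1)N$ numbers $a_{ik}\cdot y+b_{ik}$. The imaginary unit is $\mathrm i$.

**Definition 2.1 (Paths).** A *path* is a continuous map $X:[0,T]\to\mathbb R^{d+1}$ of bounded variation with $X_0=0$. It is *time-augmented* if $X^0_t=t$. A *time series* on a grid $0=t_0<\dots<t_n=T$ is a time-augmented path which is linear between grid points. A set of paths is *bounded* if their total variations are uniformly bounded. It is *compact* if it is also compact in the uniform norm.

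**Definition 2.2 (Readout space).** For a bounded set $K$ of paths, let $B(K)$ be the space of bounded real functions on $K$, with the supremum norm. The *readout space* is

$$
\mathcal H(K):=\overline{\operatorname{span}}\,\{X\mapsto R^k_X(y):\ y\in\mathbb R^N,\ 1\le k\le N\}\subseteq B(K).
$$

We use it only for Lipschitz activations, for which (1) has global solutions and the elements of $\mathcal H(K)$ are continuous on $K$.

**Remark 2.1.**

- (a) Some assumption on $\sigma$ is needed for universality. If $\sigma$ is affine, then $\dim\mathcal H(K)\le N(N+1)$.
- (b) If $\sigma$ is bounded, then $R_X(y)-y$ is bounded uniformly in $y$ and $X\in K$. Dividing $R^1_X(y)$ by $y_1\to\infty$ shows that $\mathcal H(K)$ contains the constants.
- (c) If $R_X=R_{X'}$, every element of $\mathcal H(\{X,X'\})$ takes the same value at $X$ and $X'$.

**Definition 2.3 (Generic weights).** The weights are *generic* if the entries of $A_0,\dots,A_d$ are algebraically independent over $\mathbb Q$. The biases are arbitrary.

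Weights drawn from any distribution with a density are generic almost surely.

**Definition 2.4 (Signature and iterated vector fields).** Let $V_i=\sum_k\sigma(a_{ik}\cdot x+b_{ik})\,\partial_k$. For a word $I=(i_1,\dots,i_m)$ of length $|I|=m$ in the letters $0,\dots,d$, put

$$
S_I(X)=\int_{t_1<\dots<t_m}dX^{i_1}_{t_1}\cdots dX^{i_m}_{t_m},
\qquad V_I=V_{i_1}\cdots V_{i_m}\mathrm{id}:\mathbb R^N\to\mathbb R^N .
$$

For smooth $\sigma$, iterating the chain rule gives

$$
R_X(y)=y+\sum_{1\le |I|\le m}V_I(y)S_I(X)
+\sum_{|I|=m+1}\int_{t_1<\dots<t_{m+1}}V_I(Y_{t_1})\,dX^{i_1}_{t_1}\cdots dX^{i_{m+1}}_{t_{m+1}}. \tag{2}
$$

## 3 Preparing Lemmas and Propositions

Section 3.1 shows how to change the vector fields without leaving the readout space. Section 3.2 proves the independence results needed for Sigmoid.

### 3.1 Changing the Biases

**Lemma 3.1 (dependence on parameters).** Let $K$ be bounded. Consider $dY=\sum_iW_i(Y,q)\,dX^i$ with a fixed initial value, and regard $Y_T$ as an element of $B(K)$.

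- (a) If uniformly bounded, locally Lipschitz fields converge locally uniformly to Lipschitz fields, then $Y_T$ converges in $B(K)$.
- (b) Suppose that at a real parameter $q_0$ the solutions for all $X\in K$ stay in a compact set $C$, and that the $W_i$ are holomorphic near $C\times\{q_0\}$. Then $q\mapsto Y_T$ is holomorphic near $q_0$, with values in the complexification of $B(K)$.
- (c) In the setting of (b), suppose $Y_T$ lies in a closed subspace $\mathcal H$ for all $q$ in a real open set whose closure contains $q_0$. Then $Y_T\in\mathcal H$ for all real $q$ near $q_0$, and all its Taylor coefficients at $q_0$ lie in $\mathcal H$.

*Proof.* Part (a) is Gronwall's inequality. The same inequality shows that, for complex $q$ in a ball independent of $X\in K$, the solution exists and stays close to $C$. For each $X$ it is holomorphic in $q$. It is bounded uniformly in $X$, so Cauchy's estimates make its Taylor series converge uniformly on $K$. This proves (b). For (c), compose with any bounded functional vanishing on $\mathcal H$, and apply the identity theorem and the Hahn–Banach theorem. ∎

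The next proof combines imaginary periodicity with Kronecker's theorem. Vlačić and Bölcskei (2022) used this combination to split the input of a feedforward network into independent inputs.

**Proposition 3.1 (the biases are free).** Let $\sigma$ be Sigmoid or Tanh, let the weights be generic, and let $K$ be bounded. Then $\mathcal H(K)$ does not depend on the biases.

*Proof.* Let $D(\theta)\in B(K)^N$ be the terminal value of (1) with initial value $0$ and biases $\theta\in\mathbb R^{(d+1)N}$. Translating the state gives $R_X(y)=y+D(Ay+b)(X)$. The readout space contains the constants for every choice of biases. So it suffices to prove the following: if $\Lambda$ is a bounded functional with $\Lambda D(Ay+b)=0$ for all real $y$, then $\Lambda D(\theta)=0$ for all real $\theta$.

Choose $v\in\mathbb R^N$ with all $a_{ik}\cdot v\ne0$, and let $\epsilon_{ik}$ be the sign of $a_{ik}\cdot v$. Put

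$$
\Theta=\{\theta\in\mathbb C^{(d+1)N}:\ \epsilon_{ik}\operatorname{Re}\theta_{ik}>M\ \text{ for all } i,k\}.
$$

On $|\operatorname{Re}u|>1$ the activation is holomorphic, $2\pi\mathrm i$-periodic and bounded by $2$. As long as all its arguments stay in this region, the solution is therefore bounded by a constant depending only on $K$ and $N$. If $M$ is large and $\theta\in\Theta$, the arguments never leave the region. Hence $D$ extends holomorphically to $\Theta$, with period $2\pi\mathrm i$ in each coordinate.

The set $\{y\in\mathbb C^N:Ay+b\in\Theta\}$ is convex, open and invariant under imaginary translations. It contains a real point $y_0$, namely a large multiple of $v$. By the identity theorem,

$$
\Lambda D(Ay_0+b+\mathrm iA\eta)=0\qquad\text{for all }\eta\in\mathbb R^N .
$$

The rows $a_{ik}$ satisfy no nontrivial integer relation. By Kronecker's theorem, the vectors $A\eta$ are dense modulo $2\pi$. Thus $\Lambda D$ vanishes on $Ay_0+b+\mathrm i\mathbb R^{(d+1)N}$, and hence on $\Theta$. By Lemma 3.1(b) it is real analytic on all of $\mathbb R^{(d+1)N}$. Since $\Theta$ contains a real open set, it vanishes there too. ∎

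### 3.2 The Flow of a Sigmoid Neuron

For Sigmoid, the equation $u'=\sigma(u)$ is solved by the inverse $U$ of the map $u\mapsto u-e^{-u}$. Put $w=e^{-U}$. For real $\tau$,

$$
w+\log w=-\tau,\qquad U=\tau+w,\qquad U'=\frac1{1+w},\qquad \frac{d}{d\tau}=-\frac{w}{1+w}\frac{d}{dw}. \tag{3}
$$

We recall two standard descriptions of $w$ (Corless and Jeffrey, 2002).

- (a) On $\{\operatorname{Re}\tau<1\}\cup\{|\operatorname{Im}\tau|<\pi\}$ we have $w=\omega(-\tau)$, where $\omega$ is the Wright omega function. This is a holomorphic solution of $w+\log w=-\tau$, with the principal logarithm.
- (b) On $\{\operatorname{Re}\tau>1\}$ we have $w=W(e^{-\tau})$. Here the Lambert function $W(q)$ is holomorphic for $|q|<1/e$ and tends to $-1$ as $q\to-1/e$.

Thus $w$ and $U=\tau+w$ are holomorphic on

$$
\Omega=\mathbb C\setminus\{1+\mathrm iy:\ |y|\ge\pi\}.
$$

We define $w^\lambda:=e^{-\lambda U}$ on $\Omega$. The two sides of the cuts behave differently. On the right, $w$ is $2\pi\mathrm i$-periodic and $U(\tau+2\pi\mathrm i)=U(\tau)+2\pi\mathrm i$. On the left, $|w|\to\infty$ as $|\operatorname{Im}\tau|\to\infty$. Also, $U$ has no entire extension, because $U'$ is unbounded near $1+\mathrm i\pi$.

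Fix real numbers $\alpha_1,\dots,\alpha_d$ such that $1,\alpha_1,\dots,\alpha_d$ are linearly independent over $\mathbb Q$, and define

$$
\kappa_i(\tau)=w^{-\alpha_i}(1+w).
$$

The next two lemmas separate terms by their order of growth. For this technique in the study of feedforward neurons, see Zhang (2024, Proposition 3.1 and Lemma 5.2).

**Lemma 3.2.** For $c\ne0$, the functions $t\mapsto\kappa_i(\tau+ct)$, $\tau\in\mathbb R$, span a dense subspace of $C[0,T]$.

*Proof.* Let $\nu\neq0$ be a finite signed measure on $[0,T]$, and let $m_n=\int t^n\,d\nu$ be its first nonzero moment. As $\tau\to-\infty$ we have $w\sim-\tau$. By (3),

$$
\kappa_i^{(l)}=w^{1-\alpha_i-l}\big(C_l+O(1/w)\big),\qquad C_l=\prod_{j=0}^{l-1}(\alpha_i-1+j)\ne0 .
$$

Taylor's formula gives

$$
\int\kappa_i(\tau+ct)\,d\nu(t)=\frac{c^nm_nC_n}{n!}\,w^{1-\alpha_i-n}+O(w^{-\alpha_i-n}),
$$

which is eventually nonzero. So no nonzero measure annihilates the span. ∎

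**Lemma 3.3.** Let $\chi_1,\dots,\chi_p$ be distinct complex numbers of modulus one, let $\lambda_j$ be real, and let $F_j$ be rational functions. Let $|w_k|\to\infty$, with a logarithm chosen for each $w_k$. If $\sum_j\chi_j^k\,w_k^{\lambda_j}F_j(w_k)=0$ for all large $k$, then every $F_j$ is zero.

*Proof.* Otherwise, let $\lambda$ be the largest growth exponent at infinity among the nonzero functions $w^{\lambda_j}F_j(w)$. Dividing by $w_k^\lambda$ gives $\sum_jc_j\chi_j^k\to0$, with some $c_j\neq0$. But the Cesàro means of $|\sum_jc_j\chi_j^k|^2$ tend to $\sum_j|c_j|^2>0$. ∎

We now come to the main step. Let $h_1,\dots,h_n$ be nonzero real numbers of the same sign, and let $s=(s_1,\dots,s_n)$ with $s_j\in\mathbb R^d$. Starting from $\tau$, follow the scalar vector field $1+s_j\cdot\kappa$ for time $h_j$, for $j=1,\dots,n$ in turn. Apply $U$ to the end point and expand at $s=0$:

$$
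E(\tau;s)=\sum_{\mu}E_\mu(\tau)\,s^\mu . \tag{4}
$$

Here $\mu$ ranges over the $n\times d$ arrays of nonnegative integers, and each $E_\mu$ is real analytic on $\mathbb R$.

**Proposition 3.2 (independence to all orders).** The functions $E_\mu$ are linearly independent.

*Proof.* Call a function an *exponential polynomial* if it is annihilated by a nonzero differential operator with constant coefficients. We prove by induction on $n$ that no nontrivial linear combination of the $E_\mu$ is an exponential polynomial. For $n=0$ we have $E=U$, and the claim holds because $U$ is not entire.

Let $n\ge1$. Let $\Lambda$ be a nonzero finite linear combination of the maps which extract the coefficient of $s^\mu$. Suppose that $Q(\partial)\Lambda E=0$ for a monic polynomial $Q$.

**Step 1: separating the initial time.** For $\zeta\in\mathbb R^d$ define a formal series

$$
\rho_\zeta(\tau)=\tau+\sum_{\beta\ne0}\zeta^\beta r_\beta(\tau)\qquad\text{with}\qquad \rho_\zeta'=\frac1{1+\zeta\cdot\kappa}.
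$$

So $r_\beta$ is a nonzero multiple of an antiderivative of $\kappa^\beta$. By (3),

$$
\kappa^\beta\,d\tau=-w^{-\beta\cdot\alpha-1}(1+w)^{|\beta|+1}\,dw .
$$

Since $\beta\cdot\alpha$ is irrational, we can and do choose $r_\beta$ to be $w^{-\beta\cdot\alpha}$ times a polynomial in $w$.

As a formal series, the flow of $1+\zeta\cdot\kappa$ for time $h$ is $\tau\mapsto\rho_\zeta^{-1}(\rho_\zeta(\tau)+h)$. Let $E^+$ be the series (4) for $h_2,\dots,h_n$. Then

$$
E(\tau;s)=G(\rho_{s_1}(\tau);s),\qquad
G(\xi;s):=E^+\big(\rho_{s_1}^{-1}(\xi+h_1);s_2,\dots,s_n\big).
$$

Each coefficient of $G$ is a polynomial in $U$, the $r_\beta$ and their derivatives, evaluated at the points $\xi+h_1+\dots+h_j$ with $j\ge1$. If $\xi$ lies in the strip

$$
\Sigma=\{|\operatorname{Re}\xi-1|<|h_1|\},
$$

none of these points has real part $1$. Hence the coefficients of $G$ are holomorphic on all of $\Sigma$, including the cuts.

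Let $P_\beta$ be the coefficient of $\zeta^\beta$ in $\sum_l(\rho_\zeta(\tau)-\tau)^l\partial^l/l!$. It is a differential operator of order $|\beta|$, with leading coefficient $\prod_ir_{e_i}^{\beta_i}/\beta!\not\equiv0$. Taylor's formula gives the finite sum

$$
\Lambda E=\sum_\beta P_\beta G_\beta,\qquad G_\beta:=\Lambda(s_1^\beta G).
$$

By (3) and our choice of the $r_\beta$,

$$
Q(\partial)P_\beta=w^{-\beta\cdot\alpha}\sum_lF_{\beta l}(w)\,\partial^l .
$$

The $F_{\beta l}$ are rational functions with no finite pole other than $-1$, and for each $\beta$ they are not all zero. Our assumption now reads

$$
\sum_{\beta,l}w(\tau)^{-\beta\cdot\alpha}F_{\beta l}(w(\tau))\,G_\beta^{(l)}(\tau)=0. \tag{5}
$$

This identity extends from real $\tau$ to the connected set $\Sigma\cap\Omega$.

**Step 2: passing around the branch points.** Put $\chi_\beta=e^{2\pi\mathrm i\beta\cdot\alpha}$. These numbers are distinct. For $\tau\in\Sigma$ with $\operatorname{Re}\tau>1$, replace $\tau$ by $\tau+2\pi\mathrm ik$ in (5). Periodicity on the right of the cuts gives

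$$
\sum_{\beta,l}\chi_\beta^k\,w(\tau)^{-\beta\cdot\alpha}F_{\beta l}(w(\tau))\,G_\beta^{(l)}(\tau+2\pi\mathrm ik)=0 .
$$

The left side is again holomorphic on $\Sigma\cap\Omega$, so this identity also holds on the left of the cuts. Fix a real $\xi\in(1-|h_1|,1)$ and take $\tau=\xi-2\pi\mathrm ik$. With $w_k=w(\xi-2\pi\mathrm ik)$ we obtain

$$
\sum_\beta\chi_\beta^k\,w_k^{-\beta\cdot\alpha}\sum_lF_{\beta l}(w_k)\,G_\beta^{(l)}(\xi)=0,\qquad |w_k|\to\infty .
$$

By Lemma 3.3, for every $\beta$ and every such $\xi$, the rational function $x\mapsto\sum_lF_{\beta l}(x)G_\beta^{(l)}(\xi)$ is zero. Fix a value of $x$ at which the $F_{\beta l}(x)$ are finite and not all zero. This gives a nontrivial equation for $G_\beta$ with constant coefficients, valid on an interval and hence on $\mathbb R$. So every $G_\beta$ is an exponential polynomial.

**Step 3: removing the first interval.** Among the first rows of the arrays $\mu$ occurring in $\Lambda$, choose one, $\beta$, of largest total degree. Let $\Lambda'$ consist of the terms of $\Lambda$ with first row $\beta$, acting on series in $s_2,\dots,s_n$. Then $\Lambda'\neq0$, and maximality gives

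$$
G_\beta(\xi)=\Lambda'\big(G|_{s_1=0}\big)=(\Lambda'E^+)(\xi+h_1).
$$

By Step 2 this is an exponential polynomial, contrary to the induction hypothesis. ∎

**Remark 3.1.** Fefferman (1994) used complex singularities to distinguish the layers of a feedforward network. In Step 2 they distinguish the initial time from all later grid times.

## 4 Theory of General Activations

We first determine how far the independence of iterated vector fields extends for the original model (1).

**Theorem 4.1 (independence holds up to order $\Theta(N)$).**

- (a) Let $\sigma$ be real analytic on $\mathbb R$ and not a polynomial. For almost all weights and biases, the fields $V_I$ with $1\le|I|\le N$ are linearly independent.
- (b) For every smooth $\sigma$ and all weights and biases, the $(d+1)^m$ fields of order $m$ span a space of dimension at most $Ne^{18N}(4/5)^m(d+1)^m$. In particular, they are dependent if $m\ge83N$.

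*Proof.* (a) Independence at one parameter is witnessed by a determinant of evaluations, and this determinant is analytic in the parameters. So it suffices to find one good parameter.

Each derivative of $\sigma$ has countably many zeros, so there is a point $u_0$ at which none vanishes. Put $f_i(u)=\sigma((i+1)u+u_0)$. Their Taylor coefficients and the Vandermonde determinant show that $f_0',\dots,f_d'$ are linearly independent. Choose the weights so that

$$
V_i=\sum_{k=1}^Nf_i(x_{k-1})\,\partial_k,\qquad x_0:=x_N .
$$

For $1\le|I|=m\le N$, we claim that the last coordinate $V_I^N$ depends only on $x_{N-m},\dots,x_{N-1}$, and that

$$
\frac{\partial V_I^N}{\partial x_{N-m}}=\prod_{p=1}^mf_{i_p}'(x_{N-m+p-1}). \tag{6}
$$

For $m=1$ this is clear. If $m<N$ and one more field $V_i$ is applied, the new variable $x_{N-m-1}$ occurs only in the term $f_i(x_{N-m-1})\,\partial_{N-m}V_I^N$. This proves the claim by induction.

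Given a linear relation whose longest words have length $m$, differentiate its last coordinate in $x_{N-m}$. The shorter words disappear. The products (6) are independent, because their factors involve different variables. So the coefficients of the longest words vanish, a contradiction.

(b) Put $D=d+1$. Each coordinate of a field of order $m$ is a linear combination of products of $m$ factors $\sigma^{(j)}(a_{ik}\cdot x+b_{ik})$, whose derivative orders $j$ sum to $m-1$. The number of such products is the coefficient of $\xi^m\eta^{m-1}$ in $\prod_{j\ge0}(1-\xi\eta^j)^{-DN}$.

Take $\xi=3/(2D)$ and $\eta=5/6$, and use $-\log(1-t)\le2t$ for $0\le t\le3/4$. The coefficient is at most

$$
(\xi\eta)^{-m}\exp\frac{2DN\xi}{1-\eta}=(4D/5)^me^{18N}.
$$

There are $N$ coordinates, which gives the dimension bound. Finally, $83N\log(5/4)>18N+\log N$. ∎

**Remark 4.1.** By (2), the $m$-th derivative of $r\mapsto R_{rX}(y)$ at $0$ is $m!\sum_{|I|=m}V_I(y)S_I(X)$. Part (a) therefore recovers the signature up to order $N$ from the responses to rescaled paths, without a second layer. Part (b) shows that this linear system becomes underdetermined at an order proportional to $N$, whatever the activation. Counting differential monomials is a classical way of bounding algebras of vector fields (Kirillov et al., 1990).

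The dependence in (b) does not rule out universality. We show this with an activation that contains a dense list of functions, an idea of Maiorov and Pinkus (1999).

**Theorem 4.2 (universality after a small perturbation).** There is an entire function $\psi$, real on $\mathbb R$ and bounded there together with each derivative, with the following property. Let $\sigma_0$ be Lipschitz with finite limits at $\pm\infty$, let $\varepsilon\ne0$, and put $\sigma=\sigma_0+\varepsilon\psi$. Then for every $N\ge1$, all generic weights and every compact set $K$ of time-augmented paths, $\mathcal H(K)=C(K)$.

*Proof.* Consider the real trigonometric polynomials with rational frequencies, rational coefficients and supremum norm at most one. Let $p_1,p_2,\dots$ list each of them infinitely often. Put $q(u)=p_n(u)$ for $n!\le|u|<(n+1)!$, and $q(u)=0$ for $|u|<1$. Let $\psi=q*g$, where $g$ is the standard Gaussian density. This function has the stated regularity.

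Call a family $(f_{ik})$ *available* if the coordinates of the terminal value for the fields $\sum_kf_{ik}(a_{ik}\cdot x)\partial_k$, started at $0$, lie in $\mathcal H(K)$. By Remark 2.1(b), the family $\sigma(\,\cdot+a_{ik}\cdot y+b_{ik})$ is available for every $y$.

**Step 1: all bounded Lipschitz families are available.** Fix $v$ with all $a_{ik}\cdot v\ne0$, and let $c_{ik}=\lim_{r\to\infty}\sigma_0(r\,a_{ik}\cdot v)$. Fix a polynomial $p$ in the list, a period $P$ of $p$, and a vector $\varphi=(\varphi_{ik})$. By Kronecker's theorem there are vectors $|\eta_n|\le n$ such that the points $y_n=\sqrt n\,n!\,v+\eta_n$ satisfy $Ay_n+b\to\varphi$ modulo $P$.

For large $n$, each $|a_{ik}\cdot y_n+b_{ik}|$ lies between $n!$ and $(n+1)!$, at a distance from both that tends to infinity. Apply Lemma 3.1(a) along the indices with $p_n=p$. It shows that $c_{ik}+\varepsilon(p*g)(\,\cdot+\varphi_{ik})$ is available.

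Now take any continuous functions $q_{ik}$ bounded by one. Place their restrictions to $[-L,L]$ on disjoint intervals with centers $\varphi_{ik}$, and approximate them there by a single $p$. Letting $L\to\infty$ shows that $c_{ik}+\varepsilon\,q_{ik}*g$ is available.

Convolution with $g$ is invertible on the trigonometric polynomials with given frequencies. So for any trigonometric polynomials $f_{ik}$, the family $c_{ik}+\lambda(f_{ik}-c_{ik})$ is available for small $\lambda$. By Lemma 3.1(c) it is available for all real $\lambda$, in particular for $\lambda=1$. Another application of Lemma 3.1(a) gives all bounded Lipschitz families.

**Step 2: density.** Take $f_{ik}=0$ for $k\ge2$. Since $(A_i)_{11}\neq0$, the terminal value of every scalar equation with bounded Lipschitz fields lies in $\mathcal H(K)$. Given smooth compactly supported functions $h_i$, let

$$
d\theta=dt+\delta\sum_{i=1}^dh_i(\theta)\,dX^i,\qquad\theta_0=0 .
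$$

Uniformly on $K$ we have $\theta_T=T+\delta\,\ell(X)+O(\delta^2)$, where $\ell(X)=\sum_i\int_0^T h_i(t)\,dX^i_t$.

The map $G(\theta)=\theta+\frac\delta2\sin\big(\frac{\theta-T}\delta+\phi\big)$ has derivative in $[1/2,3/2]$. Hence $G(\theta_t)-G(0)$ also solves a scalar equation with bounded Lipschitz fields, and $\frac2\delta(G(\theta_T)-\theta_T)\in\mathcal H(K)$. Letting $\delta\to0$ gives $\sin(\ell(X)+\phi)\in\mathcal H(K)$.

As $\ell$ and $\phi$ vary, these continuous functions span an algebra which contains the constants and separates time-augmented paths. The Stone–Weierstrass theorem finishes the proof. ∎

Applying the theorem to two-point sets gives faithfulness. Taking $\sigma_0=0$ gives an entire activation with both properties.

## 5 Sigmoid and Tanh Activations

We now treat the two standard activations without perturbing them. Throughout this section the weights are generic and $N\ge1$ is arbitrary. Only the initial value is varied; the path is never rescaled.

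### 5.1 Faithfulness and Universality for Sigmoid

Let $K$ be a bounded set of time-augmented paths. Put

$$
c=(A_0)_{11},\qquad\alpha_i=(A_i)_{11}/c\quad(1\le i\le d).
$$

The numbers $1,\alpha_1,\dots,\alpha_d$ are linearly independent over $\mathbb Q$.

By Proposition 3.1 we may choose the biases. Take $b_{01}=0$ and $b_{i1}=\log z_i$ for $i\ge1$, with $z_i>0$. Let $b_{ik}\to-\infty$ for all $k\ge2$, and start these coordinates at zero. In the limit they do not move. Write $cY^1_t=U(\tau_t)$. Then

$$
d\tau_t=c\,dt+c\sum_{i=1}^d\frac{z_i\,\kappa_i(\tau_t)}{1+z_ie^{\alpha_iU(\tau_t)}}\,dX^i_t,\qquad \tau_0=\tau. \tag{7}
$$

By Lemma 3.1(a), $U(\tau_T)\in\mathcal H(K)$ for all $\tau\in\mathbb R$ and all positive $z_i$. By Lemma 3.1(c), each Taylor coefficient of $U(\tau_T)$ at $z=0$ also lies in $\mathcal H(K)$.

**Theorem 5.1 (faithfulness).** Let $\sigma$ be Sigmoid. For every bounded set $K$ of time-augmented paths, $\mathcal H(K)$ contains $X\mapsto\int_0^Th\,dX^i$ for all $h\in C[0,T]$ and $1\le i\le d$. In particular, two time-augmented paths with $R_X=R_{X'}$ are equal.

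*Proof.* At $z=0$ the solution of (7) is $\tau+ct$. So the coefficient of $z_i$ in $U(\tau_T)$ is

$$
c\,U'(\tau+cT)\int_0^T\kappa_i(\tau+ct)\,dX^i_t .
$$

The factor before the integral is nonzero and independent of $X$. Since $K$ is bounded, Lemma 3.2 gives the first statement. The second follows from Remark 2.1(c). ∎

**Theorem 5.2 (universality on time series).** Let $\sigma$ be Sigmoid. For every grid $0=t_0<\dots<t_n=T$ and every compact set $K$ of time series on this grid, $\mathcal H(K)=C(K)$.

*Proof.* Identify a time series with its slopes $s_{ji}$, where $s_{ji}$ is the slope of $X^i$ on $[t_{j-1},t_j]$. We show by induction on the degree that $\mathcal H(K)$ contains every polynomial in $s$. It contains the constants.

In (7), the slopes occur only through the products $\zeta_{ji}=z_is_{ji}$. Thus $U(\tau_T)=F(\tau;\zeta,z)$, with $F$ analytic near $(\zeta,z)=0$. Moreover, $F(\tau;\zeta,0)$ is the series $E(\tau;\zeta)$ of (4), with $h_j=c(t_j-t_{j-1})$.

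Fix a multi-index $\gamma=(\gamma_1,\dots,\gamma_d)$. Let $M_\gamma$ be the finite set of arrays $\mu$ with $\sum_j\mu_{ji}=\gamma_i$ for all $i$. The coefficient of $z^\gamma$ in $U(\tau_T)$ is

$$
\sum_{\mu\in M_\gamma}E_\mu(\tau)\,s^\mu+\big(\text{a polynomial in $s$ of degree less than }|\gamma|\big).
$$

This coefficient lies in $\mathcal H(K)$, and by induction so does its second part. Hence the first sum lies in $\mathcal H(K)$ for every $\tau$.

By Proposition 3.2, the vectors $(E_\mu(\tau))_{\mu\in M_\gamma}$ span $\mathbb R^{M_\gamma}$ as $\tau$ varies. So each monomial $s^\mu$ with $\mu\in M_\gamma$ lies in $\mathcal H(K)$. This completes the induction, and polynomials are dense in $C(K)$. ∎

**Remark 5.1.** The same weights serve all grids and all lengths. Finitely many distinct piecewise linear time-augmented paths lie on a common grid. Hence any real labels on them are fitted exactly by a linear readout from finitely many initial values, already at width one.

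### 5.2 Recovering the Signature from Initial Values

The next result needs neither time augmentation nor a grid. Unlike Remark 4.1, it does not rescale the path.

**Theorem 5.3 (recovery).** Let $\sigma$ be Sigmoid and let $K$ be any bounded set of paths. Then $S_I\in\mathcal H(K)$ whenever $1\le|I|\le N$.

*Proof.* By Proposition 3.1 we may take $b_{ik}=\log z_{ik}$. Then

$$
\sigma(a_{ik}\cdot x+b_{ik})=z_{ik}e^{a_{ik}\cdot x}+O(z_{ik}^2).
$$

By Lemma 3.1(c), the Taylor coefficients of $R_X^m(0)$ at $z=0$ lie in $\mathcal H(K)$ for each $m\le N$. For a word $J=(j_1,\dots,j_m)$, consider the coefficient of $z_{j_11}z_{j_22}\cdots z_{j_mm}$.

In (2), the remainder is $O(|z|^{m+1})$. Words shorter than $m$ contribute only monomials in fewer than $m$ distinct variables. So this coefficient equals

$$
\sum_{|I|=m}M_{JI}(A)\,S_I(X),
$$

where $M_{JI}(A)$ is the coefficient of the same monomial in $(W_{i_1}\cdots W_{i_m}x_m)(0)$, with $W_i=\sum_kz_{ik}e^{a_{ik}\cdot x}\partial_k$. Each $M_{JI}$ is an integer polynomial in the weights.

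Evaluate these polynomials at $a_{i1}=0$ and $a_{ik}\cdot x=x_{k-1}$ for $k\ge2$. The monomial requires each of $\partial_1,\dots,\partial_m$ to be used exactly once. They can act nontrivially on $x_m$ only in the order $\partial_m,\partial_{m-1},\dots,\partial_1$. Hence $M$ is the identity matrix at these weights.

Thus $\det M$ is a nonzero integer polynomial, and it does not vanish at generic weights. Inverting $M$ gives the result. ∎

### 5.3 Faithfulness for Tanh

A saturated Tanh neuron takes the value $\pm1$, so the input channels cannot be switched off. The equation that remains after saturation is a Loewner equation.

We use the following facts about $\partial_rg_r(v)=2/(g_r(v)-\xi_r)$ with $g_0(v)=v$. If $\xi$ is Lipschitz on $[0,r_*]$, then $g_{r_*}$ maps the upper half-plane minus a simple slit conformally onto the upper half-plane, and $g_{r_*}(v)=v+O(1/v)$ at infinity. This follows from Marshall and Rohde (2005) and Lind (2005), applied on short subintervals. The slit determines $r_*$ and $\xi$ (Lawler, 2005, Section 4.1).

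**Theorem 5.4.** Let $\sigma$ be Tanh. Two time-augmented Lipschitz paths with $R_X=R_{X'}$ are equal.

*Proof.* Take $b_{01}=0$, and let all other biases tend to $\epsilon_{ik}\infty$, for arbitrary signs $\epsilon_{ik}$. In the limit, $u=a_{01}\cdot Y$ solves

$$
du=c\tanh(u)\,dt+dZ,\qquad c=(A_0)_{11},\qquad Z=\sum_{(i,k)\ne(0,1)}\epsilon_{ik}(A_0)_{1k}X^i .
$$

By Proposition 3.1, Lemma 3.1(a) and Remark 2.1(c), the map $u_0\mapsto u_T$ is determined by $R_X$. For $i\ge1$, changing $\epsilon_{i1}$ changes $Z$ by $\pm2cX^i$. So it suffices to show that this map determines $Z$.

We may assume $c>0$. Otherwise we pass to the inverse map, which corresponds to $-c$ and the driver $Z_{T-t}-Z_T$.

Put $v=e^{2u}$. Then

$$
dv=2v\,(dZ+c\,dt)-4c\,dt+\frac{4c}{v+1}\,dt .
$$

Let $P_t=e^{2Z_t+2ct}$, and let $Q$ solve $dQ=Q\,dP/P-4c\,dt$ with $Q_0=0$. Define

$$
g=\frac{v-Q}P,\qquad\xi=-\frac{1+Q}P,\qquad dr=\frac{2c}{P^2}\,dt .
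$$

Then $dg/dr=2/(g-\xi)$, and $\xi$ is Lipschitz as a function of $r$.

We know $v_T=P_T\,g_{r_*}(v_0)+Q_T$ for all $v_0>0$. The normalization at infinity determines $P_T$, $Q_T$ and $g_{r_*}$ near infinity. By analytic continuation this determines $g_{r_*}^{-1}$, hence the slit, and hence $\xi$ as a function of $r$.

The solution $v\equiv0$ gives $g_r(0)=-Q/P$. Therefore $P=1/(g_r(0)-\xi_r)$ is known as a function of $r$. Finally, $dt=P^2\,dr/(2c)$ recovers the original time, and $Z_t=\frac12\log P_t-ct$. ∎

## 6 Discussion and Conclusion

The iterated vector fields of a randomized signature stop being independent at an order proportional to the width. This limits the argument by Taylor expansion, but not the information carried by the system. With one Sigmoid neuron per channel, the randomized signature determines every time-augmented path, and so its whole signature. Its linear readouts are universal on time series of every length. After an arbitrarily small analytic perturbation of the activation, they are universal on every compact set of time-augmented paths.

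Several questions remain open. For unperturbed Sigmoid at fixed width, we have not proved universality on arbitrary compact sets of time-augmented paths. There we obtain all functionals $\int h\,dX^i$ and the signature up to order $N$. For Tanh we have proved faithfulness on Lipschitz paths, but not universality. Without time augmentation, we do not know whether $R_X$ determines $X$ up to tree-like equivalence, as the signature does (Hambly and Lyons, 2010). Finally, our proofs use analytic continuation. They give no bound on the number of initial values needed or on the stability of the readout.
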